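\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CP}{\mathrm{C}_{=}\mathrm{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Lower bounds for lumping]{Lower bounds for recognising lumpable Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Merging states of a Bayesian network can destroy its factorisation. We study how deep in the network this can first happen, and how hard it is to detect. For homogeneous networks on the infinite planar lattice with two parents per vertex, preservation of the factorisation is undecidable, even with positive rational conditional probabilities, a uniform initial distribution and a fixed number of merged pairs of states. For $k$ states a finite depth settles the question, but this depth outgrows every computable function of $k$. For homogeneous Markov chains, where the lumped chain may be non-homogeneous, the worst-case depth is $k^2/2+O(k)$, and it is $\Theta(k)$ under full support. This gives a polynomial-time test and answers a question of Hoessly. For finite networks with positive rational tables and any fixed lumping that is neither injective nor constant, each of Hoessly's three notions of lumpability is $\CP$-complete, already at depth two and indegree three.
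\end{abstract}

\maketitle

\section{Introduction}
A discrete Bayesian network (BN) describes a random vector $(X_v)_{v\in V}$ by a directed acyclic graph (DAG) $\mG=(V,E)$ and one conditional probability distribution (CPD) per vertex. Suppose that the variables take values in a set $\mA$ of size $k$, and that we only record $U_v=f(X_v)$ for a surjection $f:\mA\to\mB$ onto a set of size $l$. Hoessly \cite{H} distinguishes three ways in which the factorisation can survive:
\begin{enumerate}[label=(D\arabic*)]
\item $(U_v)_{v\in V}$ factorises over $\mG$.
\item (D1) holds whatever distributions are placed on the source nodes.
\item (D2) holds, and one choice of lumped CPDs at the other nodes serves for all these distributions.
\end{enumerate}
The basic criterion is the Kemeny--Snell condition at a vertex $v$:
\begin{equation}\tag{KS}
\PP(U_v=b\mid X_{pa(v)}=a)\ \text{ depends on $a$ only through $f(a)$, for each $b\in\mB$.}
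\end{equation}
Under full support, (KS) at all vertices implies (D3), and (D3) implies (KS) at the vertices of depth one \cite[Theorems 16 and 17]{H}. Consequently, for a homogeneous BN, in which all non-source vertices share one CPD, (D3) is settled at depth one \cite[Corollary 19]{H}. The general characterisations of (D1) and (D3) in \cite{H} involve exponentially many identities, and that paper asks for a practical criterion for (D1) in the case of discrete-time Markov chains (DTMCs).

We determine how far these results can be extended. For homogeneous BNs we consider the largest depth at which (D1) can fail for the first time, and obtain the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Homogeneous BNs with $k\ge3$ states & Largest depth of a first failure & \\ \hline
DTMCs with full support & between $k$ and $2k-2$ & Theorem \ref{thm_pos}\\
All DTMCs & $k^2/2+O(k)$ & Theorem \ref{thm_chain}\\
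Two-parent lattice, full support & finite, with no computable bound & Theorem \ref{thm_lattice}
\end{tabular}
\end{center}
In particular, on the lattice (D1) is undecidable, whereas (D3) is a linear condition on a single table. This persists when $f$ merges only a fixed number $c$ of pairs and leaves the other states alone. For DTMCs with full support and the same $f$, the largest depth is exactly $c+2$.

For finite BNs with positive rational CPDs, which may vary with the vertex, (D3) is decided by (KS) when the DAG has depth one. We show that at depth two it is complete for the exact counting class $\CP$, as are (D1) and (D2) (Theorem \ref{thm_finite}). This holds for every fixed $f$ with $k>l\geq2$, for instance for a reduction from three states to two. Unless the polynomial hierarchy collapses, neither these properties nor their negations have certificates that can be checked in polynomial time.

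\subsection{Previous approaches}
Weak lumpability of a DTMC, which asks for a \emph{homogeneous} lumped chain, is treated in \cite{KS}. Rubino and Sericola \cite{RS} gave a finite characterisation, and Gurvits and Ledoux \cite{GL} a polynomial-time test; see \cite{CGRW} for a recent account. These tests do not decide (D1), which allows the lumped transition probabilities to depend on time. Conditions for non-homogeneous chains (NHDTMCs) appear in \cite{DM,H}.

For DTMCs we use the subspace of unobservable vectors, as in \cite{GL}. The quadratic lower bound uses Wielandt's digraph \cite{W}, which Akelbek and Kirkland \cite{AK} showed to be extremal for a related problem about pairs of walks, the scrambling index. The linear upper bound rests on a periodicity argument in the spirit of Fine and Wilf \cite{FW}.

A homogeneous BN on our lattice is the space-time diagram of a one-dimensional probabilistic cellular automaton. The closest undecidability result known to us is due to Marcovici and Taati \cite{MT}. Using Kari's theorem on surjectivity \cite{K}, they show that stationarity of a Bernoulli measure is undecidable for positive-rate automata in two or more space dimensions. In one dimension their problem has a finite criterion, while ours is undecidable there. The simulation of Turing machines by cellular automata that we use is classical \cite{S}. What we add is a way to make a few hidden signs check such a computation, although all transitions have almost equal probability.

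For finite BNs, computing marginals is \#P-hard \cite{R}. This alone says nothing about (D1), since a hard instance may violate some other, easily tested, independence statement. We therefore build networks in which all the required identities reduce to a single one.

\subsection{Content}
Notation and the failure depth are introduced in $\S$\ref{sec_prel}. The lattice and finite DAGs are treated in $\S$\ref{sec_res}, and DTMCs in $\S$\ref{sec_ex}. Open questions are collected in $\S$\ref{sec_disc}. Two upper bounds are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec_prel}
\subsection{Notations}
We write $pa(v)$ for the parents of $v$ and $pa^*(v)=pa(v)\cup\{v\}$. A source has no parents, and a sink has no children. The depth of $v$ is the length of a longest directed path ending in $v$, and the depth of a set is the largest depth of its elements. A set is \emph{ancestral} if it contains the parents of each of its elements.

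Throughout, $k=|\mA|>l=|\mB|\geq2$. The \emph{fibre} of $b\in\mB$ is $f^{-1}(b)$, and $k_b$ is its size. We will use the function
$$\chi_b:=\one_{f^{-1}(b)}-k_b/k$$
on $\mA$. It sums to zero and satisfies $0<|\chi_b|<1$. As it is constant on fibres, we also view it as a function on $\mB$.

\subsection{Bayesian networks and the failure depth}
A random field factorises over $\mG$ if, on each finite ancestral set $W$, its law is a product of kernels $q_v(x_v\mid x_{pa(v)})$, $v\in W$. For finite $\mG$ this is the usual definition. A BN has \emph{full support} if all its CPDs and source distributions are positive.

Removing one sink at a time shows that (D1) is equivalent to the identities
\begin{equation}\label{eq_local}
\PP(U_W=u)\,\PP(U_{pa(v)}=u_{pa(v)})=\PP(U_{W\setminus v}=u_{W\setminus v})\,\PP(U_{pa^*(v)}=u_{pa^*(v)}),
\end{equation}
where $W$ is finite and ancestral, $v\in W$ has no child in $W$, and $u\in\mB^W$.

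\begin{definition}
The \emph{failure depth} $\tau$ of a BN under $f$ is the least depth of a set $W$ for which an identity \eqref{eq_local} fails. If (D1) holds, then $\tau=\infty$.
\end{definition}

\subsection{Homogeneous BNs}
We consider two infinite DAGs. The first is the path $0\to1\to2\to\cdots$. A homogeneous BN on it is a DTMC with initial distribution $\alpha$ and transition matrix $P$, and $\tau$ is the least $n$ such that $(U_0,\dots,U_n)$ is not a NHDTMC.

The second is the \emph{lattice} $\N_0\times\Z$, in which $(n,i)$ has, for $n\geq1$, the left parent $(n-1,i)$ and the right parent $(n-1,i+1)$. A homogeneous BN on it has independent sources with a common law $\alpha$. Every other vertex has the CPD $K(a\mid a',a'')$, where $a'$ and $a''$ are the states of its left and right parent.

\section{Results}\label{sec_res}
We begin with (D1) for homogeneous BNs in $\S$\ref{sec_lattice}, and turn to all three notions for finite BNs in $\S$\ref{sec_finite}. In both parts $\varepsilon\in(0,1)$ is an arbitrary fixed rational number. We call a BN \emph{$\varepsilon$-uniform} if its sources are uniform and all entries of its CPDs lie in $[(1-\varepsilon)/k,(1+\varepsilon)/k]$. Such a BN has full support.

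\subsection{Results for (D1) on the lattice}\label{sec_lattice}

\begin{theorem}\label{thm_lattice}
Consider homogeneous BNs on the lattice.
\begin{enumerate}
\item Given rational $\alpha,K$ and a map $f$, it is undecidable whether (D1) holds. More precisely, the problem is $\Pi^0_1$-complete.
\item For each $k$ there is $H(k)<\infty$ such that, for BNs with $k$ states, $\tau>H(k)$ implies (D1).
\item For every computable $\psi:\N\to\N$ and all large $k$, there are a BN with $k$ states and a map $f$ with $\psi(k)<\tau<\infty$.
\end{enumerate}
There is an absolute constant $c$ such that (1) and (3) remain true for $\varepsilon$-uniform BNs and maps $f$ that merge $c$ disjoint pairs of states and nothing else. They also remain true for $\varepsilon$-uniform BNs and maps with $l=2$.
\end{theorem}

In the construction, each vertex carries a label, and the labels are independent. Occasionally a triangle of labels happens to spell out a halting computation. Hidden signs detect this event and pass a small bias to a visible sign at the tip of the triangle.

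\subsubsection*{The computation}
Fix a one-tape Turing machine which, on input $(e,n)$ in binary, runs the $e$-th program on $n$ and, if this returns a number $j$, waits $j$ further steps and halts. Its halting problem is $\Sigma^0_1$-complete. Encode its configurations in the usual way over a finite alphabet $\Sigma$, writing the state into the scanned cell, so that one step is given by a nearest-neighbour rule $\delta:\Sigma^3\to\Sigma$. A symbol $\star\in\Sigma$ is written when the machine halts, and not earlier. An input is then a word $z=z_1\cdots z_m$ surrounded by blanks. Let $T\in\N\cup\{\infty\}$ be its halting time, where $T\geq 1$.

Put $\Gamma=\Sigma\sqcup\Sigma^2$ and define $F:\Gamma^2\to\Gamma$ by
$$F(x,y)=(x,y),\qquad F\big((x,y),(y',y'')\big)=\delta(x,y,y'')\qquad(x,y,y',y''\in\Sigma),$$
and arbitrarily on mixed arguments. Applying $F$ to all adjacent pairs shortens a word by one letter. After $h$ rounds, a word of length $h+1$ has become a single letter, its \emph{apex}. For a block of $h+1$ consecutive cells of the initial configuration, the apex lies in $\Sigma^2$ if $h$ is odd. If $h$ is even, it is the content of the middle cell at time $h/2$.

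Let $z_0$ and $z_{m+1}$ be blank. On $I=\{0,\dots,m+1\}$ write $p\to q$ if $q=p+1$ or $p=q\in\{0,m+1\}$. The blocks of the initial configuration are exactly the words $z_{p_0}\cdots z_{p_h}$ along walks $p_0\to\cdots\to p_h$. Hence
\begin{equation}\label{eq_apex}
\inf\{h:\ \text{some walk of length $h$ in $I$ gives a word with apex }\star\}=2T.
\end{equation}

\subsubsection*{The network}
There are three kinds of labels: \emph{inputs} $p\in I$, \emph{workers} $(\gamma,j)\in\Gamma\times\{1,2\}$ with symbol $\gamma$ and type $j$, and one \emph{alarm}. A state $a$ consists of a label $t(a)$ and a sign $s(a)$. The sign is $0$ for inputs and $\pm1$ for the other labels. Thus $k=m+4|\Gamma|+4$.

For a label $t$ and parent states $a',a''$, define $g(t;a',a'')$ by the following rules, and set $g=0$ if none of them applies.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccc|l|l}
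 & $t$ & $t(a')$ & $t(a'')$ & provided that & $g$\\ \hline
(R1) & $(\gamma,j)$ & $p$ & $q$ & $p\to q$, $\gamma=F(z_p,z_q)$ & $1$\\
(R2) & $(\gamma,1)$ & $(\gamma',1)$ & $(\gamma'',j)$ & $\gamma=F(\gamma',\gamma'')$ & $s(a')$\\
(R3) & $(\gamma,2)$ & $(\gamma',1)$ & $(\gamma'',2)$ & $\gamma=F(\gamma',\gamma'')$ & $s(a')s(a'')$\\
(R4) & alarm & any & $(\star,2)$ & & $s(a'')$
\end{tabular}
\end{center}
Let $\alpha$ be uniform and
\begin{equation}\label{eq_K}
K(a\mid a',a'')=\frac1k\Big(1+\varepsilon\,s(a)\,g(t(a);a',a'')\Big).
\end{equation}
The perturbation cancels between two states with the same label. So $K$ is a CPD, the BN is $\varepsilon$-uniform, and the labels of all vertices are independent and identically distributed.

Which rule applies at a vertex depends only on the labels, and no rule applies at a source. Say that $v$ \emph{reads} a parent if the sign of that parent occurs in the rule applying at $v$. Let $\mT_v$ consist of $v$, the vertices it reads, the vertices they read, and so on. Call $v$ \emph{certified} if a rule applies at every vertex of $\mT_v$.

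\begin{lemma}\label{lem_cert}
Condition on the labels in a finite ancestral set, and consider vertices in this set.
\begin{enumerate}
\item Any two sets $\mT_v$ are nested or disjoint, and pairwise disjoint ones carry independent families of signs.
\item The mean of $s(X_v)$ is $\varepsilon^{|\mT_v|}$ if $v$ is certified, and $0$ otherwise.
\item If $v=(n,i)$ is certified and has label $(\gamma,2)$, then for some $1\le h\le n$ the labels of $(n-h,i),\dots,(n-h,i+h)$ form a walk in $I$ whose word has apex $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A worker of type $1$ can only be read as a left parent, and a worker of type $2$ only as a right parent. Inputs and alarms are never read. Hence each vertex is read at most once, and the reading relation is a forest. By \eqref{eq_K}, the conditional law of the nonzero signs is $\prod_v\frac12(1+\varepsilon s_vg_v)$. Here $g_v$ is the product of the signs read by $v$ if a rule applies at $v$, and $0$ otherwise. Summing out the other signs in order of decreasing depth, we see that the law on a union of sets $\mT_v$ is the product of the factors belonging to that union. This gives the independence.

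(2) If no rule applies at $v$, the mean is $0$. Otherwise, by (1), it is $\varepsilon$ times the product of the means of the signs read by $v$. The claim follows by induction.

(3) Let $R_j$ be the row $(n-j,i),\dots,(n-j,i+j)$. Suppose that $R_j\subseteq\mT_v$ and that it consists of workers of types $1,\dots,1,2$, as is the case for $j=0$. A rule applies at each vertex of $R_j$, so $j<n$, and each of these vertices has either two inputs or two workers as parents. Neighbours in $R_j$ share a parent, so the same alternative holds along the whole row.

In the first case, (R1) shows that $R_{j+1}$ carries a walk, and we stop with $h=j+1$. In the second case, (R2) and (R3) show that $R_{j+1}\subseteq\mT_v$ with types $1,\dots,1,2$, and we continue. In both cases the word on $R_j$ arises from the word on $R_{j+1}$ by one round of $F$. Since $j<n$ at each stage, the process stops.
\end{proof}

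Let $a^*$ be the alarm state with sign $+1$.

\begin{lemma}\label{lem_halt}
Suppose that $f$ merges the two states of each worker label and that $\{a^*\}$ is a fibre. Then $\tau=2T+1$. In particular, (D1) holds if and only if $T=\infty$.
\end{lemma}
\begin{proof}
Let $Y_v$ record the label of $v$ and, for an alarm, also its sign. Then $U_v$ is a function of $Y_v$. By Lemma \ref{lem_cert}(3) and \eqref{eq_apex}, a certified vertex with label $(\star,2)$ has depth at least $2T$. So no alarm of depth at most $2T$ is certified. As alarms are never read, their sets $\mT_v$ are disjoint. Given the labels, the signs of these alarms are therefore independent and fair. It follows that the $Y_v$ of depth at most $2T$ are independent, whence $\tau\geq 2T+1$.

Now let $T<\infty$. Let $v=(2T+1,0)$, let $v''$ be its right parent, and let $W$ consist of $v$ and its ancestors. Let $C$ be the event that $v''$ is certified with label $(\star,2)$. No vertex of $W\setminus v$ reads $v''$. Thus, when $v''$ is a worker, $\mT_{v''}$ is disjoint from the sets $\mT_w$ of the alarms $w\in W\setminus v$. By \eqref{eq_K} and Lemma \ref{lem_cert}, $\PP(X_v=a^*\mid Y_{W\setminus v})$ exceeds $1/k$ on $C$ and equals $1/k$ off $C$. Averaging, we get for every $u\in\mB^{W\setminus v}$
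$$\PP(U_v=f(a^*)\mid U_{W\setminus v}=u)>\tfrac1k\quad\Longleftrightarrow\quad\PP(C\mid U_{W\setminus v}=u)>0 .$$
All these conditional probabilities are defined, by full support.

The event $C$ is nonempty. Indeed, place a walk of length $2T$ with apex $\star$ on the sources $(0,1),\dots,(0,2T+1)$, and fill the rows from there to $v''$ according to $F$, with types $1,\dots,1,2$. Let $u$ be the image under $f$ of a configuration in $C$. Obtain $u'$ from $u$ by changing the value at $(0,1)$ to $f(a^*)$. On $C$, the vertex $(0,1)$ is an input, because Lemma \ref{lem_cert}(3) and \eqref{eq_apex} force $h=2T$. Hence $C$ has positive conditional probability given $u$, and probability zero given $u'$. But $u$ and $u'$ agree on $pa(v)$, so \eqref{eq_local} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lattice}]
Lemma \ref{lem_halt} applies to the map that merges only the $c=2|\Gamma|$ worker pairs. It also applies to the map with the two fibres $\{a^*\}$ and $\mA\setminus\{a^*\}$. We use either of them in (1) and (3).

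(1) The lemma reduces non-halting to (D1). Conversely, the identities \eqref{eq_local} can be enumerated, and each can be checked exactly.

(2) Fix $k$ and $f$. Each identity \eqref{eq_local} is a polynomial equation in the $k+k^3$ entries of $\alpha$ and $K$. By Hilbert's basis theorem, finitely many of them imply all the others, and these have bounded depth. Take the maximum over the finitely many partitions of $\mA$.

(3) Let the $e$-th program compute $\psi$. The input $(e,k)$ has length $O(\log k)$. For large $k$ we can pad it with blanks so that the network has exactly $k$ states. Then $\psi(k)\le T<\infty$ and $\tau=2T+1$.
\end{proof}

\subsection{Results for (D1), (D2) and (D3) on finite DAGs}\label{sec_finite}
The class GapP consists of the differences of two \#P functions. It is closed under subtraction, multiplication and uniform sums of exponentially many terms, and $\CP$ is the class of zero sets of GapP functions \cite{FFK}. The class $\CP$ contains coNP, and it is not contained in the polynomial hierarchy unless that hierarchy collapses \cite{TO}.

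\begin{theorem}\label{thm_finite}
Fix $f:\mA\to\mB$ with $k>l\geq2$. For finite BNs given by positive rational tables, each of (D1), (D2) and (D3) is $\CP$-complete under polynomial-time many-one reductions. This remains true for $\varepsilon$-uniform BNs with one source, depth two and indegree at most three.
\end{theorem}
\begin{proof}
Membership in $\CP$ is shown in Appendix \ref{app_member}. For hardness, let $\Phi$ be a 3-CNF formula in variables $y_1,y_2,\dots$, each of which occurs in it, and put
$$Z=\sum_{y\text{ satisfying }\Phi}(-1)^{y_1}.$$
Deciding whether $Z=0$ is $\CP$-hard: apply the parsimonious Cook--Levin reduction to the computation paths of a nondeterministic machine, with $y_1$ recording acceptance. The indicator of a clause with $\{0,1\}$-valued literals $\ell_i$ equals $\sum_{t\in\{0,1\}}(-1)^t\prod_i(1-t\ell_i)$. With one new variable per clause, we can therefore write
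$$Z=\sum_{y\in\{0,1\}^n}\ \prod_{e\in\Z/m\Z}w_e(y),\qquad m\geq3.$$
Here each $w_e$ takes values in $\{0,\pm1\}$ and has at most two arguments, and every variable is an argument of some $w_e$. As (D3) implies (D2) and (D2) implies (D1), it suffices to build a BN that satisfies (D3) if $Z=0$ and violates (D1) if $Z\neq0$.

Choose two states with the same image $b$, and name them $0$ and $1$. Let $\xi(0)=1$, $\xi(1)=-1$, and $\xi=0$ on all other states. Extend $w_e$ by zero whenever one of its arguments lies outside $\{0,1\}$.

The BN has one uniform source. Its children carry the variables $Y_1,\dots,Y_n$ and $S_e,R_e$ for $e\in\Z/m\Z$, which are uniform whatever the state of the source. For each $e$ there are two sinks $v$, to which we assign the functions
$$g_v=\xi(S_e)\,w_e(Y)\qquad\text{and}\qquad g_v=\xi(S_e)\,\xi(R_e)\,\xi(R_{e+1}),$$
respectively. The parents of a sink $v$ are the at most three arguments of $g_v$, and its CPD is $a\mapsto(1+\varepsilon\chi_b(a)g_v)/k$.

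Let $V_1$ and $V_2$ be the sets of vertices of depth one and two. For $u\in\mB^{V_1\cup V_2}$ put $\pi(u)=\prod_v(k_{u_v}/k)$. Given any state of the source, the probability of $U_{V_1\cup V_2}=u$ is
$$\pi(u)\sum_{D\subseteq V_2}\ \prod_{v\in D}\varepsilon\chi_b(u_v)\cdot\EE\Big[\prod_{v\in D}g_v\ \Big|\ U_{V_1}=u_{V_1}\Big].$$
Under this conditioning, the variables in $V_1$ are independent and uniform on their fibres, and $\xi$ has mean zero on every fibre. Each $S_e$ and each $R_e$ has exactly two children, and the expectation vanishes if $D$ contains just one of them. These pairs of children connect all of $V_2$. So only $D=\emptyset$ and $D=V_2$ contribute.

For $D=V_2$, the product is $\prod_e\xi(S_e)^2\xi(R_e)^2w_e(Y)$. Its expectation is $(2/k_b)^{2m}k_b^{-n}Z$ if $u\equiv b$ on $V_1$, and $0$ otherwise. Hence the probability equals
\begin{equation}\label{eq_law}
\pi(u)\Big(1+\kappa\,Z\,\one\{u\equiv b\text{ on }V_1\}\prod_{v\in V_2}\chi_b(u_v)\Big)\qquad\text{with }\kappa>0.
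\end{equation}

If $Z=0$, the lumped non-source variables have the product law $\pi$ for every state of the source, so (D3) holds. Let $Z\neq0$. Summing \eqref{eq_law} over the value of any one sink removes the second term. As there are at least two sinks, each lumped sink is independent of its lumped parents. By \eqref{eq_law}, it is not independent of all the other lumped variables taken together. Thus \eqref{eq_local} fails for $W=V$.
\end{proof}

\section{Examples and special cases}\label{sec_ex}
We now turn to homogeneous BNs with one parent per vertex. Here the failure depth can be bounded explicitly, and its order depends on whether zero probabilities are allowed.

\subsection{DTMCs}\label{sec_chain}
Let $\Pi_b$ be the diagonal projection onto the fibre of $b$, let $M_b=P\Pi_b$, and let $M_y=M_{y_1}\cdots M_{y_j}$ for a word $y$ over $\mB$. These matrices act on row vectors, and $\one$ is the column of ones. Put
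$$N_j=\{x\in\R^{\mA}:\ x\Pi_bM_y\one=0\text{ for all $b\in\mB$ and all words $y$ of length at most }j\}.$$
Then $\dim N_0=k-l$, and $N_{j+1}=\{x\in N_0:x\Pi_bP\in N_j\text{ for all }b\}$. This decreasing sequence is constant as soon as two consecutive terms agree. So $N:=N_{k-l}$ is its limit, and $N$ is invariant under $P$ and all $\Pi_b$. These maps and the functional $\one$ descend to the quotient $Q=\R^{\mA}/N=\bigoplus_bQ_b$, where $Q_b=Q\Pi_b$ has dimension at most $k_b$.

For a history $w=b_0\cdots b_n$, let $x(w)\in Q_{b_n}$ be the class of $\alpha\Pi_{b_0}M_{b_1}\cdots M_{b_n}$. The probability of $w$ is $p(w)=x(w)\one$, and $x(w)=0$ if and only if $p(w)=0$. Let $L_n(b)$ be the span of the $x(b_0\cdots b_n)$ with $b_n=b$, and set
$$\nu=\inf\{n:\ \dim L_n(b)\geq2\text{ for some }b\}\geq1.$$

\begin{lemma}\label{lem_nu}
We have $\nu+1\le\tau\le\nu+k-l$. In particular, (D1) holds if and only if $\nu=\infty$.
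\end{lemma}
\begin{proof}
Let $n<\nu$. For histories $w=b_0\cdots b_n$ with $p(w)>0$, the vector $x(w)/p(w)$ depends only on $n$ and $b_n$. Then so does $\PP(U_{n+1}=b\mid w)=x(w)M_b\one/p(w)$, which proves the first inequality.

If $\nu<\infty$, there are histories $w,w'$ up to time $\nu$, with the same last letter, such that $x(w)/p(w)\neq x(w')/p(w')$. By the definition of $N$, some continuation of length at most $k-l$ has different conditional probabilities after $w$ and after $w'$. This proves the second inequality.
\end{proof}

\begin{theorem}\label{thm_chain}
If a DTMC with $k$ states violates (D1), then $\nu\le\binom{k+1}2$ and
$$\tau\le\binom{k+1}{2}+k-l.$$
For every $k\geq3$ there are an irreducible aperiodic DTMC with $k$ states, started in a fixed state, and a map $f$ merging just two states, such that $\tau=\lceil k^2/2\rceil+1$.
\end{theorem}
\begin{proof}
Let $L_n=\bigoplus_bL_n(b)$ and $S_n=\sum_{j\le n}L_j\otimes L_j\subseteq Q\otimes Q$. From $L_{j+1}=\sum_bL_jM_b$ we get
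$$S_{n+1}=S_0+\sum_{b,b'}S_n(M_b\otimes M_{b'}).$$
So the increasing sequence $S_n$ is constant as soon as two consecutive terms agree.

The space $S_n$ is the direct sum of the blocks $S_n(b,b')=\sum_{j\le n}L_j(b)\otimes L_j(b')$, and exchanging the two factors maps $S_n(b,b')$ onto $S_n(b',b)$. We have $n<\nu$ exactly when all diagonal blocks $S_n(b,b)$ consist of symmetric tensors. Since $\nu<\infty$, it follows that $S_{\nu-1}\neq S_\nu$, and hence $0\neq S_0\subsetneq\cdots\subsetneq S_{\nu-1}$. Ordering $\mB$ arbitrarily, we obtain
$$\nu\le\sum_{b\le b'}\dim S_{\nu-1}(b,b')\le\sum_{b<b'}k_bk_{b'}+\sum_b\binom{k_b+1}2=\binom{k+1}2.$$
Lemma \ref{lem_nu} gives the bound on $\tau$. The second assertion is Example \ref{ex_wielandt}.
\end{proof}

This yields a practical criterion of the kind requested in \cite[$\S$5]{H}.

\begin{corollary}
The lumped process of a DTMC is a NHDTMC if and only if, for every $b\in\mB$ and $0\le n<\binom{k+1}2$, the $l$ vectors
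$$\alpha P^{n}\Pi_{b'}P\Pi_b\qquad(b'\in\mB)$$
span a space of dimension at most one modulo $N$. For rational $\alpha$ and $P$, this can be tested in polynomial time.
\end{corollary}
\begin{proof}
The classes of these vectors lie in $L_{n+1}(b)$. If $n<\nu$, they span it, because $L_n(b')$ is then spanned by the class of $\alpha P^n\Pi_{b'}$. The condition thus says that $\nu>\binom{k+1}2$, which is equivalent to (D1) by Lemma \ref{lem_nu} and Theorem \ref{thm_chain}. A basis of the annihilator of $N$, consisting of vectors $\Pi_bM_y\one$, is found in $k-l$ rounds of Gaussian elimination. What remains is a polynomial number of rank computations.
\end{proof}

\begin{example}\label{ex_wielandt}
Let $k\geq3$, $\mA=\Z/k\Z$ and $X_0=1$. From $a\neq0$ the chain moves to $a+1$. From $0$ it moves to $1$ or skips to $2$, each with probability $1/2$. This is the walk on Wielandt's digraph, whose cycles have lengths $k$ and $k-1$. The $j$-th skip can be completed at time $j(k-1)+1$ and no earlier. Hence the support of $X_n$ is the arc
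$$\{n+1,\dots,n+1+r_n\}\bmod k,\qquad r_0=0,\quad r_n=\Big\lfloor\frac{n-1}{k-1}\Big\rfloor\quad(n\geq1).$$
Put $m=\lceil k^2/2\rceil$ and $r=\lfloor k/2\rfloor$, and let $f$ merge the states $a=m+1$ and $a'=m+1+r$. Put $q=k$ for odd $k$ and $q=r$ for even $k$. Then
$$m=r(k-1)+q\qquad\text{and}\qquad m-1\le(r+1)(k-1).$$
In particular $r_m\geq r$, so both $a$ and $a'$ are possible at time $m$.

Suppose that both are possible at some time $n<m$. Their cyclic distance is $r$, and $r_n\le r$. So $r_n=r$ and they are the endpoints of the arc. The first fact gives $n>r(k-1)=m-q$, and the second gives $n\equiv m\bmod q$, a contradiction. Therefore $U_n$ determines $X_n$ for each $n<m$, and $(U_0,\dots,U_m)$ is a NHDTMC.

We have $f(1)\neq f(2)$, since $r\geq2$ for $k\geq4$, and $\{a,a'\}=\{0,1\}$ for $k=3$. So $(U_{m-1},U_m)$ determines $X_m$. Moreover, the law of $U_{m+1}$ is different for $X_m=a$ and $X_m=a'$. If one of these states is $0$, exactly one of the two laws is a point mass. Otherwise they are the point masses at $f(a+1)$ and $f(a'+1)$, which differ because $k\geq3$. Hence $\tau=m+1$.
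\end{example}

\subsection{DTMCs with full support}
Under the standing assumption of \cite{H}, such a quadratic delay is impossible. The upper bound below is proved in Appendix \ref{app_pos}, and the lower bound is Example \ref{ex_pos}.

\begin{theorem}\label{thm_pos}
Fix $f:\mA\to\mB$ with $k>l\geq2$, and let $d=\min_bk_b$. The largest finite failure depth of a DTMC with full support under $f$ is at least $k-l+2$ and at most $k-l+2d$. In particular, it equals $k-l+2$ if some fibre is a singleton, and its maximum over all $f$ lies between $k$ and $2k-2$.
\end{theorem}

\begin{example}\label{ex_pos}
Let $m=k-l$. Consider the space of functions on $\mA$ that sum to zero on every fibre. Choose a basis $g_1,\dots,g_m$ of it, orthonormal for the uniform distribution, such that each $g_i$ is supported in the fibre of a single letter $b_i$. Write $b=b_m$. Choose $\eta>0$ so small that $\alpha=(1-\eta g_m)/k$ is positive, and put
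$$g_0=\one_{f^{-1}(b)}+\frac{k_b}{k\eta}\,g_m,\qquad g_{m+1}=\chi_b,\qquad P(a,a')=\frac1k\Big(1+\theta\sum_{i=0}^mg_i(a)g_{i+1}(a')\Big).$$
For small $\theta>0$, the matrix $P$ is positive and stochastic.

For a history $w$ up to time $n$, let $\mu_i(w)=\EE[g_i(X_n)\mid w]$. Orthonormality gives, for $b'\in\mB$ and $0\le i<m$,
\begin{equation}\label{eq_filter}
\PP(b'\mid w)=\frac{k_{b'}}k\big(1+\theta\mu_m(w)\chi_b(b')\big),\qquad
\mu_{i+1}(wb')=\one\{b'=b_{i+1}\}\,\frac{\theta\,\mu_i(w)}{\PP(b'\mid w)}.
\end{equation}
The function $g_0$ is supported in one fibre and has $\alpha$-mean zero. Thus $\mu_0,\dots,\mu_{m-1}$ all vanish at time $0$. By \eqref{eq_filter}, $\mu_m$ vanishes at the times $1,\dots,m$. So each of $U_2,\dots,U_{m+1}$ is independent of its past, and $\tau>m+1$.

At time $1$ we have $\mu_m=0$, and so $\mu_0=\one\{U_1=b\}$. On the event $(U_2,\dots,U_{m+1})=(b_1,\dots,b_m)$, the value of $\mu_m$ at time $m+1$ is therefore nonzero exactly when $U_1=b$. By \eqref{eq_filter}, the conditional law of $U_{m+2}$ then depends on $U_1$. Hence $\tau=m+2$.
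\end{example}

\section{Discussion}\label{sec_disc}
For homogeneous BNs, (D3) can be read off from the first layer. For (D1), the number of layers needed in the worst case is linear in $k$ for DTMCs with full support, quadratic for general DTMCs, and beyond every computable bound on the two-parent lattice. For finite BNs, an efficient analogue of the Kemeny--Snell characterisation at depth two would collapse the polynomial hierarchy.

Some gaps remain. The two bounds of Theorem \ref{thm_chain} differ by $O(k)$; for $k=3$ they leave the values $6$ and $7$. Theorem \ref{thm_pos} is exact only when $f$ has a singleton fibre. We have not tried to minimise $c$ in Theorem \ref{thm_lattice}, and we do not know whether (D1) is decidable on the lattice under full support when a single pair of states is merged.

All our results concern exact factorisation. The violations constructed in $\S$\ref{sec_res} are very small, so they do not rule out efficient tests for approximate lumpability.

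\appendix
\section{Proofs}\label{app}
\subsection{Proof of membership in Theorem \ref{thm_finite}}\label{app_member}
Order $V$ topologically with the sources first. Let $\alpha$ be the given family of source distributions. For any such family $\beta$, write $p_\beta$ for the marginal probabilities of $U$. Each of them is a sum of joint probabilities, so it is linear in the distribution of each source. After multiplication by a common denominator of polynomial length, it is a \#P function. For a non-source vertex $v$ and $u\in\mB^V$, put
$$\Delta_{v,u}(\beta,\beta')=p_\beta(u_{\le v})\,p_{\beta'}(u_{pa(v)})-p_\beta(u_{<v})\,p_{\beta'}(u_{pa^*(v)}).$$
The lumped sources are always independent. Hence the three properties amount to the following conditions for all $v$ and $u$.
\begin{itemize}
\item (D1) says that $\Delta_{v,u}(\alpha,\alpha)=0$.
\item (D2) says that $\Delta_{v,u}(\beta,\beta)=0$ for all $\beta$. This expression is a quadratic form in each source distribution. By polarisation, it suffices to let each source distribution be the average of two point masses, possibly equal.
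\item (D3) says that $\Delta_{v,u}(\beta,\alpha)=0$ for all $\beta$, because by full support the common lumped CPDs must be those under $\alpha$. By linearity, it suffices to take point masses.
\end{itemize}
In each case there are at most exponentially many expressions, with indices of polynomial length. After clearing denominators, the sum of their squares is a GapP function that vanishes exactly when the property holds. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm_pos}}\label{app_pos}
We use the notation of $\S$\ref{sec_chain}. By Lemma \ref{lem_nu}, it suffices to show that $\nu>2d$ implies $\nu=\infty$. So assume $\nu>2d$. By full support, every $x(w)$ is nonzero.

Choose $o\in\mB$ with $k_o=d$, and let $x_n=x(o^{n+1})\in Q_o$, so that $x_{n+1}=x_nM_o$. Let $r\le d$ be maximal such that $x_0,\dots,x_{r-1}$ are linearly independent. Expressing $x_r$ in these vectors and applying powers of $M_o$ gives
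\begin{equation}\label{eq_rec}
x_n=\sum_{j\in J}c_jx_{n-j}\qquad(n\geq r),
\end{equation}
where $\emptyset\neq J\subseteq\{1,\dots,r\}$ and all $c_j\neq0$. Let $e=\max J$. Since $c_e\neq0$, induction shows that $x_{n-e},\dots,x_{n-1}$ are linearly independent for each $n\geq r$.

Fix $b,b'\in\mB$. We claim that for every $n\geq0$ there is a scalar $\lambda_n$ with
\begin{equation}\label{eq_lambda}
x_nM_{b'}M_b=\lambda_n\,x_nM_oM_b.
\end{equation}
For $n\le2d-2$ this holds, with a unique $\lambda_n$, because $L_{n+2}(b)$ is a line. In particular, $\lambda_0,\dots,\lambda_{r-1}$ are defined.

Let $r\le n\le2d-2$. Inserting \eqref{eq_rec} into both sides of \eqref{eq_lambda} and applying $M_o$, we get
$$\sum_{j\in J}c_j(\lambda_{n-j}-\lambda_n)\,x_{n-j}M_oM_bM_o=0.$$
As $n+3-j\le2d$, the vector $x_{n-j}M_oM_bM_o$ is a nonzero multiple of $x_{n+3-j}$. These vectors are linearly independent for $j\in J$. Hence
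\begin{equation}\label{eq_per}
\lambda_n=\lambda_{n-j}\qquad(j\in J,\ r\le n\le2d-2).
\end{equation}

Define $\lambda_n=\lambda_{n-e}$ for $n>2d-2$. By \eqref{eq_per} with $j=e$, the sequence $(\lambda_n)_{n\geq r-e}$ has period $e$. For $j\in J$, the sequence $(\lambda_n-\lambda_{n-j})_{n\geq r}$ therefore has period $e$ and sums to zero over a period. Its first $e-1$ terms vanish by \eqref{eq_per}, since $r+e-2\le2d-2$. So it vanishes identically. Now \eqref{eq_lambda} follows for all $n>2d-2$ by induction:
$$x_nM_{b'}M_b=\sum_{j\in J}c_j\lambda_{n-j}\,x_{n-j}M_oM_b=\lambda_n\,x_nM_oM_b.$$

Finally, we show by induction that $L_{n+1}(b)$ is spanned by $x_nM_b$ for all $n$ and $b$. For $n=0$ this holds because $\nu>1$. If it holds for $n$, then $L_{n+2}(b)$ is spanned by the vectors $x_nM_{b'}M_b$, $b'\in\mB$. By \eqref{eq_lambda}, these are multiples of $x_{n+1}M_b$. Thus $\nu=\infty$. \qed

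\end{document}
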